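\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\step}[1]{\par\vskip 5pt\noindent\textit{#1}\par\vskip 3pt}

\begin{document}

\title{Optimal Cost of Sampling Observability from Small Sets for Heat Equations with Analytic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet heat equation on a bounded $C^2$ domain, with a nonzero real analytic memory kernel $M(t)$ in the lower-order term. The solution is observed on an arbitrary nonempty open set at two instants $t_1,t_2$, where $M(t_1)\neq0$. We estimate the cost of recovering the initial datum in $H^{-1}$ up to $\eps$ times its $L^2$-norm. Without memory, the logarithm of this cost has order $\eps^{-2}$. We show that memory lowers it to $\eps^{-1}\log\eps^{-1}$. For each small $\eps$, this bound holds for all $t_2$ in a compact interval of positive times, outside a set of prescribed small measure. The order is optimal when the observed set is not dense. For almost every fixed $t_2$, the bound holds for all small $\eps$ with an extra factor $\log\log\eps^{-1}$, and without this factor if $M$ is entire of finite order. For exponential polynomials, it holds for every $t_2\neq t_1$ such that backward uniqueness holds at $\{t_1,t_2\}$. Exceptional instants do occur: for certain entire kernels, periodic sampling on a non-dense set costs at least $\exp(c\eps^{-2})$.
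\end{abstract}

\section{Introduction}

Fix a bounded connected open set $\Omega\subset\mathbb R^n$ of class $C^2$, and a nonempty open set $\omega\subset\Omega$. We are concerned with the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_ty-\Delta y+\int_0^tM(t-s)y(s)\,ds=0&\text{in }(0,+\infty)\times\Omega,\\
y=0&\text{on }(0,+\infty)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
whose solution is written $y(\cdot;y_0)$. Our standing assumption is:
\begin{itemize}
\item[$(\mathcal A)$] The kernel $M$ is real analytic on $[0,+\infty)$ and is not identically zero.
\end{itemize}
Our purpose is to determine how stably $y_0$ can be recovered from the values of the solution on $\omega$ at finitely many instants.

For the heat equation without memory, the answer is known. One instant $t>0$ suffices, and
\begin{equation}\label{heat}
\|e^{t\Delta}y_0\|_{L^2(\Omega)}\le C\|e^{t\Delta}y_0\|_{L^2(\omega)}^{\theta}\|y_0\|_{L^2(\Omega)}^{1-\theta}
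\end{equation}
for some $\theta\in(0,1)$; see \cite{PW,AEWZ,PWX}. An observation error $\delta$ then leads to an error $(\log\delta^{-1})^{-1/2}$ in the initial datum, under an a priori bound on one more derivative (see \cite{Vo}). The exponent $1/2$ cannot be improved even if $\omega=\Omega$. The exponent $1$ is available when the observation extends down to $t=0$; see \cite{FZ,Phung} for the dual control problem.

For equations with memory, null controllability from a fixed proper subregion fails in general \cite{GI,ZG}, and this was recently extended to space-dependent kernels \cite{SV}. Approximate controllability by controls acting over a time interval was obtained in \cite{ZG} for constant kernels. Exact estimates were proved in \cite{CZZ,WZZ2} for regions that move and sweep out $\Omega$. Observation at finitely many instants was introduced by Ma, Wang and Zhang \cite{MWZ}, whose work is the closest to ours. They proved a two-sided inequality in $\HH^{-4}$, assuming backward uniqueness at the chosen instants and assuming that the regions used at instants with $M(t_j)\ne0$ cover $\overline\Omega$. They also showed that this inequality forces the regions to cover almost all of $\Omega$. These results provide no counterpart of \eqref{heat} for a small set $\omega$.

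We first fix some notation. Let $A$ be the Dirichlet Laplacian, and let $(e_k)_{k\ge1}$ be an orthonormal basis of $L^2(\Omega)$ with $-Ae_k=\lambda_ke_k$. The space $\HH^s$ has the norm $\|\sum a_ke_k\|_{\HH^s}=(\sum\lambda_k^sa_k^2)^{1/2}$. Following \cite{MWZ}, we say that \eqref{eq} has \emph{backward uniqueness at} $\{t_j\}_{j=1}^m$ if $y(t_1;y_0)=\dots=y(t_m;y_0)=0$ in $\Omega$ implies $y_0=0$.

\begin{definition}[Cost of sampling observability]
For $\eps>0$ and $t_1,\dots,t_m>0$, the cost $\CC(\eps;t_1,\dots,t_m)\in[0,+\infty]$ is the infimum of the constants $\CC\ge0$ such that
\begin{equation}\label{cost}
\|y_0\|_{\HH^{-1}}\le\CC\sum_{j=1}^m\|y(t_j;y_0)\|_{L^2(\omega)}+\eps\|y_0\|_{L^2(\Omega)}\quad\text{for all }y_0\in L^2(\Omega).
\end{equation}
\end{definition}

\begin{remark}
$(i)$ When $M=0$, $\log\CC$ has order $\eps^{-2}$. The upper bound follows from \eqref{heat}, and the lower bound from testing \eqref{cost} on eigenfunctions.

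$(ii)$ By the Hahn--Banach theorem, $\CC$ also bounds the cost of approximate impulse control. Let $T>\max_jt_j$ and $y_1\in\HH^1$. There are $v_j\in L^2(\omega)$, each of norm at most $\CC\|y_1\|_{\HH^1}$, such that the source $\sum_j\delta_{T-t_j}(t)\chi_\omega v_j$ steers the zero initial datum to a state with $\|y(T)-y_1\|_{L^2(\Omega)}\le\eps\|y_1\|_{\HH^1}$.
\end{remark}

Our first main result applies to every kernel satisfying $(\mathcal A)$.

\begin{theorem}\label{T1}
Assume $(\mathcal A)$. Let $0<S<T$, and let $t_1>0$ satisfy $M(t_1)\ne0$.
\begin{itemize}
\item[(i)] There are $C,c>0$ such that, for all small $\eps>0$ and all $L\in[1,\log\eps^{-1}]$,
\[
\CC(\eps;t_1,t_2)\le\exp\Big(\frac{CL}{\eps}\log\frac1\eps\Big)
\]
for every $t_2\in[S,T]$ outside a set of measure at most $Ce^{-cL}$. This set may depend on $\eps$ and $L$.

\item[(ii)] For almost every $t_2>0$, there is $C>0$ such that, for all small $\eps>0$,
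\[
\CC(\eps;t_1,t_2)\le\exp\Big(\frac{C}{\eps}\log\frac1\eps\,\log\log\frac1\eps\Big).
\]

\item[(iii)] Suppose that $\Omega\setminus\overline\omega\ne\emptyset$. There is $c>0$ such that, for each small $\eps>0$, some $y_0$ satisfies
\[
\|y_0\|_{L^2(\Omega)}=1,\quad\|y_0\|_{\HH^{-1}}\ge2\eps,\quad
\sup_{S\le t\le T}\|y(t;y_0)\|_{L^2(\omega)}\le\exp\Big(-\frac c\eps\log\frac1\eps\Big).
\]
Hence $\CC(\eps;t_1,\dots,t_m)\ge\frac\eps m\exp(\frac c\eps\log\frac1\eps)$ for any $m$ instants in $[S,T]$.
\end{itemize}
\end{theorem}

\begin{remark}
$(i)$ Taking $t_1\in[S,T]$ and $L$ large and fixed in $(i)$ also bounds the cost of observing on all of $[S,T]\times\omega$. By $(iii)$, if $\omega$ is not dense, the logarithm of that cost has exact order $\eps^{-1}\log\eps^{-1}$ for every kernel satisfying $(\mathcal A)$. For a prescribed accuracy, two instants already achieve this order.

$(ii)$ As $\eps\to0$, two local observations with memory are thus more stable than an observation of the whole domain without memory.

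$(iii)$ The exceptional instants cannot be removed; see Theorem \ref{T3}. We do not know whether the factor $\log\log\eps^{-1}$ in $(ii)$ is needed.
\end{remark}

Our second main result removes that factor for two classes of kernels and gives the counterpart of \eqref{heat}. An \emph{exponential polynomial} is a finite sum $\sum_iP_i(t)e^{\alpha_it}$ with polynomials $P_i$ and $\alpha_i\in\mathbb C$. We write
\[
\OO(y_0):=\|y(t_1;y_0)\|_{L^2(\omega)}+\|y(t_2;y_0)\|_{L^2(\omega)}.
\]

\begin{theorem}\label{T2}
Assume $(\mathcal A)$. Let $t_1,t_2>0$ be distinct, with $M(t_1)\neq0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $M$ is an exponential polynomial, and \eqref{eq} has backward uniqueness at $\{t_1,t_2\}$;
\item[(b)] $M$ is entire of finite order, and $t_2$ lies outside a certain null set depending only on $M$, $\Omega$ and $t_1$.
\end{itemize}
Then there is $C>0$ such that, for all small $\eps>0$,
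\begin{equation}\label{sharp}
\CC(\eps;t_1,t_2)\le\exp\Big(\frac C\eps\log\frac1\eps\Big).
\end{equation}
Moreover, for each $s>0$ there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{holder}
\|e^{sA}y_0\|_{L^2(\Omega)}\le C\,\OO(y_0)^\theta\|y_0\|_{\HH^{-4}}^{1-\theta}\quad\text{for all }y_0\in L^2(\Omega).
\end{equation}
\end{theorem}

\begin{remark}
$(i)$ By \eqref{sharp}, if $\|y_0\|_{L^2(\Omega)}\le1$ and $\OO(y_0)\le\delta$ with $\delta$ small, then
\[
\|y_0\|_{\HH^{-1}}\le C\,\frac{\log\log\delta^{-1}}{\log\delta^{-1}}.
\]
By Theorem \ref{T1}$(iii)$, this modulus is optimal when $\omega$ is not dense.

$(ii)$ Up to relabelling, the conditions on $\{t_1,t_2\}$ in $(a)$ are exactly those in \cite[Theorem 1.9]{MWZ}. By \cite[Section 5]{MWZ}, they hold for $M(t)=ae^{\alpha t}$, $\alpha\in\mathbb R$, if $a<0$, and also if $a>0$ and $|t_2-t_1|<\pi/\sqrt a$.
\end{remark}

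To our knowledge, the following are new:
\begin{itemize}
\item[(i)] the order $\eps^{-1}\log\eps^{-1}$, and the improvement of stability by memory that it expresses;
\item[(ii)] the reduction of the observability estimate to a Diophantine condition, which says that the ratio of the symbols of the flow at the two instants is badly approximable by rational functions (Proposition \ref{P-mode});
\item[(iii)] the verification of this condition at most instants, for every kernel satisfying $(\mathcal A)$ (Propositions \ref{P-one} and \ref{P-most}).
\end{itemize}
We rely on the representation of the flow in \cite{WZZ1} and on the Lebeau--Robbiano spectral inequality. Measuring non-rationality by Hankel matrices is classical in Pad\'e approximation \cite{BGM}. The idea that a function and its image under a nonlocal operator cannot both be small on an open set is familiar for the fractional Laplacian \cite{GSU,RS}. The proofs there use an elliptic extension, which plays no role here.

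The paper proceeds as follows. Section \ref{S2} proves an observability inequality for one frequency under the Diophantine condition. Section \ref{S3} verifies that condition. Section \ref{S4} proves the main theorems, and Section \ref{S5} discusses periodic sampling.

\section{Observability inequality for one frequency}\label{S2}

From now on $(\mathcal A)$ is assumed. The letters $C,c$ denote positive constants that may change from line to line. We have $y(t;y_0)=f(t,-A)y_0$, where $f(\cdot,\lambda)$ solves $\partial_tf+\lambda f+M*f=0$ with $f(0,\lambda)=1$. By \cite[Lemma 3.3 and Proposition 2.3]{WZZ1},
\begin{equation}\label{rep}
f(t,\lambda)=e^{-\lambda t}+\int_0^tK(t,s)e^{-\lambda s}ds,\qquad
K(t,s):=\sum_{j\ge1}\frac{(-s)^j}{j!}M^{*j}(t-s),
\end{equation}
and $K$ is real analytic on $\{t\ge s\}$. Here $M^{*j}$ is the $j$-fold convolution. Thus $K$ extends holomorphically to a neighbourhood of each triangle $\{0\le s\le t\le T\}$, on which $|\partial_s^lK|\le C^{l+1}l!$. Note that $K(t,0)=0$ and $\partial_sK(t,0)=-M(t)$.

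We use formal series $X=\sum_{l\in\mathbb Z}X_l\lambda^{-l}$ with complex coefficients and finitely many positive powers of $\lambda$. The degree of $X$ is the highest power that occurs. We put
\[
[X]_+:=\sum_{l\le0}X_l\lambda^{-l},\qquad[X]_-:=X-[X]_+,\qquad|X|_N:=\sum_{l\le N}|X_l|.
\]
For a polynomial $Q$, we write $|Q|:=|Q|_0$ for the sum of the moduli of its coefficients. The number
\begin{equation}\label{beta}
\beta_{d,N}(X):=\min\big\{|[QX]_-|_N:\ Q\in\mathbb C[\lambda],\ \deg Q\le d,\ |Q|=1\big\}
\end{equation}
measures how far $X$ is from a rational function with at most $d$ poles.

Fix $t_1>0$ with $M(t_1)\ne0$, and define the formal series
\begin{equation}\label{series}
\KK(t,s):=\sum_{l\ge0}\partial_s^lK(t,s)\lambda^{-l-1},\qquad h(t):=\KK(t,0),\qquad F(t):=\frac{h(t)}{h(t_1)}.
\end{equation}
They may diverge, so we also use the functions
\[
h^{[\ell]}(t,z):=\sum_{l<\ell}\partial_s^lK(t,0)z^{-l-1},\qquad F^{[\ell]}(t,z):=\frac{h^{[\ell]}(t,z)}{h^{[\ell]}(t_1,z)}\qquad(\ell\ge2).
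\]

\begin{lemma}\label{L-exp}
Let $0<S<T$. There are $C>0$ and a complex neighbourhood $\mathcal U$ of $[0,T]$ such that the following hold for all $\ell\geq 2$.
\begin{itemize}
\item[(i)] If $t\in[S,T]$ and $\lambda>0$, then $|f(t,\lambda)-h^{[\ell]}(t,\lambda)|\le(C\ell/\lambda)^\ell$.
\item[(ii)] If $t\in\mathcal U$, then $F^{[\ell]}(t,\cdot)$ is holomorphic and bounded by $C$ on $\{|z|\ge C\ell\}$. Its coefficient of $z^{-l}$ is $F_l(t)$ for $l\le\ell-2$. In particular, $|F_l(t)|\le C(C(l+2))^l$.
\end{itemize}
\end{lemma}

\begin{proof}
Integration by parts in \eqref{rep} gives, for $\lambda\neq0$,
\begin{equation}\label{ibp}
f=h^{[\ell]}+e^{-\lambda t}\Big(1-\sum_{l<\ell}\partial_s^lK(t,t)\lambda^{-l-1}\Big)+\lambda^{-\ell}\int_0^t\partial_s^\ell K(t,s)e^{-\lambda s}ds.
\end{equation}
Since $e^{-\lambda t}\le j!(S\lambda)^{-j}$ for every $j\geq0$, $(i)$ follows. For $|z|\ge C\ell$, the bound $|\partial_s^lK|\le C^{l+1}l!$ gives $z^2h^{[\ell]}(t,z)=-M(t)+O(1/|z|)$, uniformly in $\ell$ and $t$. As $M(t_1)\ne0$, this proves the first two statements in $(ii)$. The last one is Cauchy's inequality with $\ell=l+2$.
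\end{proof}

Taking $\ell=3$ in $(i)$, we obtain, uniformly for $t\in[S,T]$ and $\lambda\geq\lambda_1$,
\begin{equation}\label{lead}
\lambda^2f(t,\lambda)=-M(t)+O(\lambda^{-1}),\qquad\|y(t;y_0)\|_{L^2(\Omega)}\le C\|y_0\|_{\HH^{-4}}.
\end{equation}

We recall two standard facts. First, for any ball $B'\subset\Omega$ and $d\ge1$,
\begin{equation}\label{LR}
\|v\|_{L^2(\Omega)}\le e^{Cd}\|v\|_{L^2(B')}\quad\text{for }v\in E_d:=\operatorname{span}\{e_j:\lambda_j\le d^2\}
\end{equation}
(see \cite{LR}, and \cite{AEWZ} for domains of the present regularity). Second, given concentric balls $B'\Subset B$ and $N\ge1$, there is $\chi_N\in C_0^\infty(B)$ with
\begin{equation}\label{cut}
0\le\chi_N\le1,\qquad\chi_N=1\text{ on }B',\qquad|\partial^\alpha\chi_N|\le(CN)^{|\alpha|}\text{ for }|\alpha|\le4N
\end{equation}
(see \cite[Theorem 1.4.2]{H}).

\begin{lemma}\label{L-test}
Let $N\ge d\ge1$ be integers and let $\lambda_k\le d^2$. There is $\varphi\in C_0^\infty(\omega)$ such that $\langle\varphi,e_j\rangle=\delta_{jk}$ whenever $\lambda_j\le d^2$, and
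\[
\|\Delta^i\varphi\|_{L^2(\Omega)}\le e^{Cd}(CN)^{2i},\qquad0\le i\le N.
\]
Here $C$ depends only on $\Omega$ and $\omega$.
\end{lemma}

\begin{proof}
Take $B\Subset\omega$ in \eqref{cut}. By \eqref{LR}, $\langle\chi_Nv,v\rangle\ge e^{-Cd}\|v\|^2$ on $E_d$. Hence there is $v=\sum v_je_j\in E_d$, with $\|v\|\le e^{Cd}$, such that the projection of $\varphi:=\chi_Nv$ onto $E_d$ is $e_k$. The function $\sum v_j\cosh(\sqrt{\lambda_j}s)e_j(x)$ is harmonic in $\Omega\times(-1,1)$ and has $L^2$-norm at most $e^{Cd}$. So $|\partial^\alpha v|\le e^{Cd}C^{|\alpha|}|\alpha|!$ on $B$. Leibniz's rule and \eqref{cut} complete the proof.
\end{proof}

\begin{lemma}\label{L-fac}
Let $R>6\rho>0$ and $E>0$. Let $G$ be holomorphic near $\{|z|\le R\}$, with $|G|\le1$ on that disc and $\max_{|z|\le\rho}|G|\ge e^{-E}$. Then $G=Q\mathcal E$, where $Q$ is a monic polynomial, $\mathcal E$ is holomorphic, and
\[
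p:=\deg Q\le\frac{E}{\log(R/(6\rho))},\qquad|\mathcal E(z)|\ge e^{-9E}R^{-p}\quad\text{for }|z|\le\rho.
\]
\end{lemma}

\begin{proof}
Let $Q$ carry the zeros of $G$ in $\{|z|\le2\rho\}$. The maximum principle gives $|\mathcal E|\le(2/R)^p$. At some $z_0$ with $|z_0|\le\rho$ we have $|\mathcal E(z_0)|\ge e^{-E}(3\rho)^{-p}$. These two inequalities bound $p$. The function $-\log(|\mathcal E|(R/2)^p)$ is nonnegative and harmonic in $\{|z|<2\rho\}$, and it is at most $E$ at $z_0$. By Harnack's inequality, it is at most $9E$ on $\{|z|\le\rho\}$.
\end{proof}

We come to the main result of this section.

\begin{proposition}\label{P-mode}
Let $0<S<T$ and $C_1\in\mathbb N^+$. There are $C,d_0>0$ with the following property. Suppose that $d\ge d_0$ is an integer, $1\le L\le\log d$, $t_2\in[S,T]$, and
\begin{equation}\label{dio}
\beta_{3d,C_1d}(F(t_2))\ge d^{-Ld}.
\end{equation}
Then, for all $y_0\in L^2(\Omega)$ and all $k$ with $\lambda_k\le d^2/2$,
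\begin{equation}\label{mode}
\sum_{j=1}^2|f(t_j,\lambda_k)|\,|\langle y_0,e_k\rangle|\le d^{CLd}\,\OO(y_0)+\Big(\frac{C\max\{\lambda_k,d^{3/2}\}}{d^2}\Big)^{2d}\|y_0\|_{\HH^{-4}}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $t_1\in[S,T]$ and $\|y_0\|_{\HH^{-4}}=1$. Put
\[
N:=\lceil4(2C_1+17+L)d\rceil,\qquad r:=d^{5/4},\qquad\rho:=d^{3/2},\qquad\widetilde F:=F^{[8N]}(t_2,\cdot).
\]
Throughout, $d$ is large, so that $N=O(d\log d)$ is much smaller than $r$. If $\OO(y_0)>d^{-6N}$, then \eqref{mode} follows from \eqref{lead}. We therefore assume $\OO(y_0)\le d^{-6N}$. By Lemma \ref{L-exp},
\begin{equation}\label{Ft}
|\widetilde F(z)|\le C\ \text{ for }|z|\ge r,\qquad|f(t_2,\lambda)-\widetilde F(\lambda)f(t_1,\lambda)|\le(r/\lambda)^{8N}\ \text{ for }\lambda\ge d^2.
\end{equation}
Take $\varphi$ from Lemma \ref{L-test} and set
\[
\sigma_j:=(\lambda_j-\lambda_k)f(t_1,\lambda_j)\langle y_0,e_j\rangle\langle\varphi,e_j\rangle.
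\]
Then $\sigma_j=0$ when $\lambda_j\le d^2$. All sums over $j$ below are restricted to $\lambda_j>d^2$.

\step{Step 1. We show that two sequences of moments are small.}

Let $m_i:=\sum_j\lambda_j^i\sigma_j$ and $\widetilde m_i:=\sum_j\lambda_j^i\widetilde F(\lambda_j)\sigma_j$. For $0\le i<N$, the function $\varphi_i:=(-\Delta)^i(-\Delta-\lambda_k)\varphi$ is supported in $\omega$ and has norm at most $e^{Cd}r^{2N}$. We have $m_i=\langle y(t_1;y_0),\varphi_i\rangle$. By \eqref{Ft},
\begin{equation}\label{err}
|\widetilde m_i-\langle y(t_2;y_0),\varphi_i\rangle|\le e^{Cd}\sup_{\lambda\ge d^2}\lambda^{N+2}(r/\lambda)^{8N}\le d^{-3N}.
\end{equation}
Consequently,
\begin{equation}\label{mom}
|m_i|+|\widetilde m_i|\le3d^{-3N},\qquad0\le i<N.
\end{equation}

\step{Step 2. We compare two Cauchy transforms.}

Define
\[
G(z):=\sum_j\frac{\sigma_j}{\lambda_j-z},\qquad\widetilde G(z):=\sum_j\frac{\widetilde F(\lambda_j)\sigma_j}{\lambda_j-z}.
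\]
Both are holomorphic in $\{|z|<d^2\}$. By \eqref{lead} and Lemma \ref{L-test}, both are bounded on $\{|z|\le d^2/2\}$ by a number $b=e^{Cd}$. On the annulus $\{r\le|z|\le d^2/2\}$, put
\[
D(z):=\widetilde F(z)G(z)-\widetilde G(z)=\sum_j\sigma_j\frac{\widetilde F(z)-\widetilde F(\lambda_j)}{\lambda_j-z}.
\]
Each summand is holomorphic for $|z|\ge r$ and vanishes at infinity. So the Laurent series of $D$ has the form $\sum_{i\ge0}c_iz^{-i-1}$. Expanding $(\lambda_j-z)^{-1}$ in powers of $z$, we find
\[
c_i=\frac1{2\pi\ii}\oint_{|z|=r}z^i\widetilde FG\,dz=\sum_j\sigma_j\,[z^i\widetilde F]_-(\lambda_j)=\widetilde m_i-\sum_{l=0}^i\widetilde F_l\,m_{i-l}.
\]
The first expression gives $|c_i|\le Cbr^{i+1}$ for all $i$. Since $|\widetilde F_l|\le Cr^l$, the last expression and \eqref{mom} give $|c_i|\le Cr^id^{-3N}$ for $i<N$. As $r/\rho=d^{-1/4}$, we obtain
\begin{equation}\label{D}
|D(z)|\le Cb\,d^{-N/4}\quad\text{for }|z|=\rho.
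\end{equation}

\step{Step 3. We prove that $|G|\le b\,d^{-d}$ on $\{|z|\le\rho\}$.}

Suppose not. We apply Lemma \ref{L-fac} to $G/b$, with $R=d^2/2$ and $E=d\log d$. This gives $G=bQ\mathcal E$, where $Q$ is monic, $\deg Q\le3d$, and $|\mathcal E|\ge d^{-15d}$ on $\{|z|\le\rho\}$. On the circle $|z|=\rho$,
\[
Q\widetilde F=\frac{\widetilde G}{b\mathcal E}+\frac{D}{b\mathcal E}.
\]
The first term on the right is holomorphic in the disc. Hence \eqref{D} yields
\[
|(Q\widetilde F)_l|\le C\rho^ld^{15d-N/4},\qquad l\ge1.
\]
For $l\le C_1d$ these are also the coefficients of $QF(t_2)$, because $(C_1+3)d\le8N-2$. By the choice of $N$, it follows that $|[QF(t_2)]_-|_{C_1d}<d^{-Ld}$. Since $|Q|\ge1$, this contradicts \eqref{dio}.

\step{Step 4. We prove \eqref{mode}.}

By Step 3 and \eqref{D}, we also have $|\widetilde G|\le Cb\,d^{-d}$ on $\{|z|\le\rho\}$. Note that $d^{-d}=(\rho/d^2)^{2d}$. We apply the maximum principle to $z^{-2d}G$ and $z^{-2d}\widetilde G$ on $\{\rho\le|z|\le d^2/2\}$, and get
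\[
|G(\lambda_k)|+|\widetilde G(\lambda_k)|\le Cb\Big(\frac{2\max\{\lambda_k,\rho\}}{d^2}\Big)^{2d}.
\]
On the other hand, the choice of $\varphi$ gives
\begin{align*}
f(t_1,\lambda_k)\langle y_0,e_k\rangle&=\langle y(t_1;y_0),\varphi\rangle-G(\lambda_k),\\
f(t_2,\lambda_k)\langle y_0,e_k\rangle&=\langle y(t_2;y_0),\varphi\rangle-\widetilde G(\lambda_k)+O(d^{-3N}),
\end{align*}
where the error is estimated as in \eqref{err}. The two inner products on the right have modulus at most $e^{Cd}\OO(y_0)$. This proves \eqref{mode}.
\end{proof}

\section{Rational approximation and the choice of time instants}\label{S3}

This section verifies \eqref{dio}. It involves only $M$ and the instants. We will use Mahler's inequality \cite{Mahler} for polynomials:
\begin{equation}\label{mahler}
|Q_1|\cdots|Q_p|\le2^{\deg(Q_1\cdots Q_p)}\,|Q_1\cdots Q_p|.
\end{equation}

Suppose for the moment that $M$ is entire of exponential type. Its Laplace transform $\widehat M$ is then holomorphic on some $\{|p|\ge r_0\}$ and vanishes at infinity. Put $\Lambda(p):=p+\widehat M(p)$. The Laplace transform of $f(\cdot,\lambda)$ is $(\Lambda(p)+\lambda)^{-1}$. Hence, integrating over a sufficiently large circle,
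\begin{equation}\label{contour}
f(t,\lambda)=\frac1{2\pi\ii}\oint\frac{e^{tp}}{\Lambda(p)+\lambda}\,dp,\qquad\lambda\in\mathbb C.
\end{equation}
For large $|\lambda|$, the equation $\Lambda(p)=-\lambda$ has exactly one root $p_0(\lambda)$ in $\{|p|\ge r_0\}$. The function $p_0(\lambda)+\lambda$ is holomorphic at infinity and vanishes there. We shrink the circle to $|p|=r_0$ and obtain
\begin{equation}\label{split}
f(t,\lambda)=\frac{e^{tp_0(\lambda)}}{\Lambda'(p_0(\lambda))}+h(t,\lambda),\qquad\frac1{\Lambda'(p_0(\lambda))}=-p_0'(\lambda).
\end{equation}
Here $h(t,\lambda)$, the integral over $|p|=r_0$, is holomorphic at $\lambda=\infty$. For $t>0$, Lemma \ref{L-exp}$(i)$ with $\lambda\to+\infty$ shows that its expansion is the series $h(t)$.

We now return to a general kernel satisfying $(\mathcal A)$. On the diagonal $s=t$, the series $\KK$ has an exponential structure, which is a form of Lagrange inversion.

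\begin{lemma}\label{L-Y}
Let $Y(t):=1-\KK(t,t)$. There is a nonzero formal series $\eta$ of negative degree, independent of $t$, such that, with $\psi:=\eta-\lambda$,
\begin{equation}\label{Y}
Y(t)=(1-\partial_\lambda\eta)e^{t\eta},\qquad(\partial_t^i\KK)(t,t)=-[\psi^iY(t)]_-\quad(i\ge0).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ibp}, for $t>0$ the series $Y(t)$ is the asymptotic expansion of $e^{\lambda t}f(t,\lambda)$ as $\lambda\to-\infty$. If $M$ is a polynomial, then \eqref{split} gives the first identity, with $\eta=p_0(\lambda)+\lambda=\partial_tY/Y$. In general, each coefficient of $Y(t)$ depends only on $t$ and on finitely many derivatives of $M$ at $0$. Replacing $M$ by its Taylor polynomials therefore proves the first identity for every $M$. If $M(t)=at^q+O(t^{q+1})$ with $a\neq0$, then $\partial_s^qK(t,t)=(-1)^{q+1}q!\,at$. So $Y$ depends on $t$, and $\eta\ne0$.

Next, let $V_i(t):=(\partial_t^i\KK)(t,t)$. Since $\partial_s\KK=[\lambda\KK]_-$, we have $V_{i+1}=[\partial_tV_i-\lambda V_i]_-$. As $V_0=-[Y]_-$ and $\partial_tY=\eta Y$, the second identity follows by induction.
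\end{proof}

The next proposition produces one good instant for each degree.

\begin{proposition}\label{P-one}
There is $L_0\in\mathbb N^+$ such that, for every integer $d\ge L_0$, some $t\in[1/d,2/d]$ satisfies $\beta_{d,L_0d}(F(t))\ge d^{-L_0d}$.
\end{proposition}

\begin{proof}
Suppose not. Then, for each $\nu\in\mathbb N^+$, there is $d=d_\nu\ge\nu$ such that, with $\tau:=1/d$,
\begin{equation}\label{bad}
\beta_{d,\nu d}(F(t))<d^{-\nu d}\quad\text{for all }t\in[\tau,2\tau].
\end{equation}
We will deduce that $\eta$ and $e^{\tau\eta}$ are both extremely close to rational functions, and then show that this is impossible. The index $\nu$ is omitted, and all asymptotic notation refers to $\nu\to\infty$.

\step{Step 1. We introduce a field of almost rational series.}

Consider sequences, indexed by $\nu$, of formal series whose degree is at most a fixed multiple of $d$. Borrowing Colombeau's terminology, we call such a sequence $X$
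\begin{itemize}
\item \emph{moderate} if, for each fixed $L$, $|X|_{Ld}\le d^{O(d)}$;
\item \emph{negligible}, written $X\approx0$, if, for each fixed $L$, $|X|_{Ld}\le d^{-Ld}$ for large $\nu$.
\end{itemize}
If $X$ and $\widetilde X$ have degree at most $q\ge0$, then $|X\widetilde X|_N\le|X|_{N+q}|\widetilde X|_{N+q}$. So the moderate sequences form a ring, and the negligible ones form an ideal. Both are stable under $\partial_\lambda$ and $[\,\cdot\,]_\pm$.

We call a moderate $X$ \emph{almost rational} if $[QX]_-\approx0$ for some polynomials $Q$ with $\deg Q=O(d)$ and $|Q|=1$. Equivalently, $QX\approx P$ for some moderate polynomials $P$. By \eqref{mahler}, sums, products and $\lambda$-derivatives of almost rational sequences are almost rational. If $1/X$ is also moderate, then $Q\approx P/X$ forces
\begin{equation}\label{Plow}
|P|\ge d^{-O(d)}.
\end{equation}
Dividing by $|P|$, we see that $1/X$ is almost rational.

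Let $\mathbb G$ be the set of formal series $X(t)$, of degree bounded independently of $t$, whose coefficients are holomorphic in a common punctured disc around $t=0$ and satisfy there
\[
|X_l(t)|\le\big((2+|l|)/|t|\big)^{C(1+|l|)}
\]
for some $C$. We identify series that agree near $t=0$. Then $\mathbb G$ is a ring, stable under $\partial_t$ and $\partial_\lambda$.

In fact $\mathbb G$ is a field. The leading coefficient of a nonzero element is meromorphic at $0$, so its modulus is at least $|t|^C$ near $0$. After division by the leading term, the element has the form $1-\sum_{l\ge1}u_l\lambda^{-l}$ with $|u_l|\le((2+l)/|t|)^{Cl}$. The $l$-th coefficient of the inverse of this series is bounded by $2^l((2+l)/|t|)^{Cl}$.

The field $\mathbb G$ contains $h$, $F$, $Y$ and $\eta=\partial_tY/Y$. For every $X\in\mathbb G$, the sequence $X(\tau)$ is moderate. Therefore
\[
\mathbb L:=\{X\in\mathbb G:\ X(\tau)\text{ is almost rational}\}
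\]
is a subfield of $\mathbb G$. It contains $\mathbb C[\lambda]$ and is stable under $\partial_\lambda$.

\step{Step 2. We show that $R_i:=\partial_t^ih/h\in\mathbb L$ for $i=1,2,3$.}

Let $\delta:=d^{-\sqrt\nu\,d}$. For $j=0,\dots,3$, let $Q_j$ attain the minimum in \eqref{bad} at $t=\tau+j\delta$. Put $Q:=Q_0Q_1Q_2Q_3/|Q_0Q_1Q_2Q_3|$. By \eqref{mahler},
\[
|[QF(\tau+j\delta)]_-|_{(\nu-3)d}\le2^{4d}d^{-\nu d},\qquad j=0,\dots,3.
\]
For $0\le i\le3$, let $D_i$ be the forward difference quotient of $F$ at $\tau$, of order $i$ and step $\delta$. Since $\nu-3\sqrt\nu\to\infty$, we have $[QD_i]_-\approx0$. Taylor's formula gives $|D_i-\partial_t^iF(\tau)|_{Ld}\le\delta\,d^{O(d)}$ for each fixed $L$, so $D_i\approx\partial_t^iF(\tau)$. Hence $\partial_t^iF\in\mathbb L$, and $R_i=\partial_t^iF/F\in\mathbb L$.

The leading term of $h$ in $\mathbb G$ is $-M(t)\lambda^{-2}$. Thus $\deg R_i\le0$.

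\step{Step 3. We show that $X_i:=(\psi^i-R_i)Y\in\mathbb L$ for $i=1,2,3$.}

Fix $i$, write $QR_i(\tau)\approx P$ as in Step 1, and set
\[
u(s):=Q(\partial_s)\partial_t^iK(\tau,s)-P(\partial_s)K(\tau,s).
\]
The function $u$ is holomorphic and bounded by $d^{O(d)}$ on a fixed disc around $0$. Moreover,
\begin{equation}\label{u}
\sum_{l\ge0}u^{(l)}(s)\lambda^{-l-1}=\big[Q\,\partial_t^i\KK(\tau,s)-P\,\KK(\tau,s)\big]_-.
\end{equation}
At $s=0$, the right side is $[(QR_i(\tau)-P)h(\tau)]_-$, which is negligible.

Split the Taylor series of $u$ at $0$ at the order $L'd$. On $\{|s|\le2\tau\}$, the first part is bounded by $d^{-L'd}$ and the tail by $d^{O(d)}(C/d)^{L'd}$, where the implied constant does not depend on $L'$. Since $L'$ is arbitrary, Cauchy's inequality
\[
|u^{(l)}(\tau)|\le l!\,d^l\max_{|s|\le2\tau}|u(s)|
\]
shows that \eqref{u} is also negligible at $s=\tau$. By \eqref{Y}, this means $[(Q\psi^i-P)Y(\tau)]_-\approx0$. As $P\approx QR_i(\tau)$, we conclude that $[QX_i(\tau)]_-\approx0$.

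\step{Step 4. We show that $\eta$ and $e^{t\eta}$ belong to $\mathbb L$.}

Put $w:=\psi-R_1$. It has degree $1$, so $X_1=wY\ne0$. The series
\[
\kappa:=R_2-R_1^2=\partial_tR_1,\qquad\partial_t\kappa=R_3-3R_1R_2+2R_1^3
\]
belong to $\mathbb L$. Substituting $\psi=w+R_1$ in $X_2$ and $X_3$, we find that $\mathbb L$ also contains
\[
a:=\frac{X_2}{X_1}-2R_1=w-\frac\kappa w,\qquad
b:=\frac{X_3}{X_1}-3R_1a-3R_1^2=w^2-\frac{\partial_t\kappa}{w}.
\]
If $\kappa=0$, then $w=a\in\mathbb L$. If $\kappa\ne0$, we use the identity
\[
(b-a^2-\kappa)\,w=a\kappa-\partial_t\kappa.
\]
Its right side is nonzero, because $\deg a=1$ and $\deg\partial_t\kappa\le\deg\kappa$. So $w\in\mathbb L$ in this case too. It follows that $\eta=w+R_1+\lambda$ and $Y=X_1/w$ lie in $\mathbb L$. By \eqref{Y}, so does $e^{t\eta}=Y/(1-\partial_\lambda\eta)$.

\step{Step 5. We reach a contradiction.}

In this step, a prime denotes $\partial_\lambda$. Write $Qe^{\tau\eta}\approx P$ and $V\eta\approx U$, where $|Q|=|V|=1$ and $P$ satisfies \eqref{Plow}. Differentiation gives
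\begin{align}
P'Q-PQ'&\approx\tau\eta'PQ,\label{r1}\\
V^2(P'Q-PQ')&\approx\tau(U'V-UV')PQ.\label{r2}
\end{align}
Let $W:=P'/P-Q'/Q$, and let $\mathcal Z$ be the set of zeros of $PQV$. It has $O(d)$ points. If $P=p\prod_j(\lambda-\zeta_j)$, then $|P|\le|p|\prod_j(1+|\zeta_j|)$, and likewise for $Q$ and $V$. Hence, for each fixed $\gamma>0$,
\begin{equation}\label{away}
|P(z)|,\,|Q(z)|,\,|V(z)|\ge d^{-O(d)}\quad\text{if }|z|\le2d^\gamma\text{ and }\operatorname{dist}(z,\mathcal Z)\ge d^{-\gamma}.
\end{equation}
Since $\eta'\in\mathbb G$ does not depend on $t$ and has degree at most $-2$, we can fix $q\ge2$ with $|(\eta')_l|\le l^{ql}$ for all $l\ge2$. Choose $z_0\in[d^{3q},2d^{3q}]$ at distance at least $1$ from $\mathcal Z$. We estimate $W(z_0)$ in two ways.

\emph{Lower bound.} Let $\vartheta$ be the sum of the terms of $\eta'$ with index $l\le Ld$. Consider the Laurent polynomial $P'Q-PQ'-\tau\vartheta PQ$, and take $L$ so large that $\deg(PQ)\le Ld/3$. By \eqref{r1}, its coefficients with index at most $2Ld/3$ are those of a negligible sequence. The others are bounded by $d^{O(d)}(Ld)^{qLd}$, with an implied constant independent of $L$. At $z_0$, these are multiplied by powers not exceeding $d^{-2qLd}$. So, for $L$ large and fixed, the value at $z_0$ is $O(d^{-Ld})$. By \eqref{away}, after increasing $L$,
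\[
|W(z_0)-\tau\vartheta(z_0)|\le d^{-d}.
\]
Let $l_0$ be the first index with $(\eta')_{l_0}\ne0$; it exists by Lemma \ref{L-Y}. The choice of $q$ and $z_0$ gives $\vartheta(z_0)=(\eta')_{l_0}z_0^{-l_0}(1+o(1))$. Thus, for large $\nu$,
\begin{equation}\label{Wlow}
|W(z_0)|\ge d^{-3ql_0-2}.
\end{equation}

\emph{Upper bound.} Fix $\gamma>3ql_0+4$, and consider the union of the open discs of radius $d^{-\gamma}$ centred on $\mathcal Z$. Each component $\Gamma$ has diameter and boundary length $O(d^{1-\gamma})$. Suppose that $\Gamma$ meets $\{|z|\le d^\gamma\}$. Both sides of \eqref{r2} are polynomials, so \eqref{r2} and \eqref{away} give $W-\tau(U/V)'=o(1)$ on $\partial\Gamma$, uniformly in $\Gamma$. The integral of $(U/V)'$ over $\partial\Gamma$ vanishes. By the argument principle, $P$ and $Q$ therefore have the same number of zeros in $\Gamma$.

We pair these zeros within each such component. Each pair contributes $O(d^{1-\gamma})$ to $W(z_0)$. Every remaining zero has modulus larger than $d^\gamma$ and contributes $O(d^{-\gamma})$. Hence $W(z_0)=O(d^{2-\gamma})$, which contradicts \eqref{Wlow}.
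\end{proof}

To pass from one instant to most instants, we use Cartan's estimate in the following form (apply \cite[Lecture 11]{Levin} along a chain of discs). Let $g$ be holomorphic in a connected neighbourhood $\mathcal U$ of $[0,T]$, and let $E>0$. If $|g|\le e^E$ in $\mathcal U$ and $\max_{[0,T]}|g|\ge e^{-E}$, then
\begin{equation}\label{cartan}
\big|\{t\in[0,T]:|g(t)|\le e^{-uE}\}\big|\le Ce^{-cu}\quad\text{for all }u>0,
\end{equation}
where $C$ and $c$ depend only on $\mathcal U$ and $T$.

\begin{proposition}\label{P-most}
Let $T>0$ and $C_1:=6L_0+3$. Let $\mathcal B(d,L)$ be the set of $t_2\in[0,T]$ at which \eqref{dio} fails.
\begin{itemize}
\item[(i)] For all large $d$ and all $L\ge1$, we have $|\mathcal B(d,L)|\le Ce^{-cL}$.
\item[(ii)] If $M$ is entire of finite order, then there is $L\geq1$ such that $|\mathcal B(d,L)|\le Cd^{-2}$ for all large $d$.
\end{itemize}
\end{proposition}

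\begin{proof}
Consider the Hankel matrix and the Gram determinant
\[
\mathbf H(t):=\big(F_{l+j}(t)\big)_{1\le l\le6L_0d,\ 0\le j\le6d},\qquad g(t):=\det\big(\mathbf H(t)^\top\mathbf H(t)\big).
\]
The matrix represents the map $Q\mapsto((QF(t))_l)_{1\le l\le6L_0d}$ on polynomials of degree at most $6d$. It is real for real $t$, and then $g(t)$ is the product of the squares of its singular values.

By Lemma \ref{L-exp}$(ii)$, the entries are holomorphic and bounded by $d^{Cd}$ in $\mathcal U$. By Proposition \ref{P-one}, with $6d$ in place of $d$, all singular values are at least $d^{-Cd}$ at some point of $[0,T]$. So, with $E:=C_2d^2\log d$ and $C_2$ large,
\[
|g|\le e^E\ \text{ in }\mathcal U,\qquad\max_{[0,T]}|g|\ge e^{-E}.
\]

Let $t\in\mathcal B(d,L)$, and let $Q$ attain $\beta_{3d,C_1d}(F(t))$. For every polynomial $P$ of degree at most $3d$, \eqref{mahler} gives
\[
|[PQF(t)]_-|_{6L_0d}\le|P|\,d^{-Ld}\le2^{6d}d^{-Ld}|PQ|.
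\]
Hence at least $3d+1$ singular values of $\mathbf H(t)$ are at most $C^dd^{-Ld}$. After increasing $C_2$, we obtain
\begin{equation}\label{gsmall}
|g(t)|\le e^Ed^{-6Ld^2}\quad\text{for }t\in\mathcal B(d,L).
\end{equation}
Now $(i)$ follows from \eqref{cartan}.

For $(ii)$, let $|M(z)|\le Ce^{|z|^\varrho}$ with $\varrho\ge1$. Then $|M^{*j}(z)|\le C^j|z|^{j-1}e^{|z|^\varrho}$, so $|K(t,s)|\le e^{Cd}$ for $|t|\le d^{1/\varrho}$ and $|s|\le1$. The $l$-th coefficient of $\lambda^{-2}/h(t_1)$ is bounded by $C(C(l+2))^l$, as in Lemma \ref{L-exp}. Thus $g$ is entire and, after increasing $C_2$, $|g|\le e^E$ on $\{|t|\le d^{1/\varrho}\}$.

Apply Lemma \ref{L-fac} to $e^{-E}g$, with $R=d^{1/\varrho}$, $\rho=T$, and $2E$ in place of $E$. The polynomial factor has degree $O(d^2)$. Therefore $|g|\ge e^{-CE}$ at all points of $[0,T]$ at distance at least $d^{-4}$ from its zeros. The other points form a set of measure $O(d^{-2})$. By \eqref{gsmall}, this set contains $\mathcal B(d,L)$ once $L$ is large enough.
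\end{proof}

For exponential polynomials, analytic continuation between the roots of $\Lambda(p)=-\lambda$ gives \eqref{dio} at every instant other than $t_1$.

\begin{proposition}\label{P-exp}
Let $M$ be an exponential polynomial, and let $t_2>0$ with $t_2\ne t_1$. There are $C_1\in\mathbb N^+$ and $C>0$ such that $\beta_{3d,C_1d}(F(t_2))\ge e^{-Cd}$ for all $d\ge1$.
\end{proposition}

\begin{proof}
The function $\Lambda$ is rational and has at least one finite pole. Let $\mathcal V$ be the complex plane with the poles and critical points of $\Lambda$ removed. The functions
\[
w_j(p):=f(t_j,-\Lambda(p))-\frac{e^{t_jp}}{\Lambda'(p)},\qquad j=1,2,
\]
are holomorphic in the connected set $\mathcal V$. By \eqref{split}, $w_j(p)=h(t_j,-\Lambda(p))$ for large $|p|$. The series $F:=F(t_2)$ converges to a bounded function on some $\{|\lambda|\ge r_1\}$ with $r_1\geq1$.

Let $Q$ attain $\beta:=\beta_{3d,C_1d}(F)$, and put $P:=[QF]_+$. The constants below do not depend on $C_1$. We have $|P|\le e^{Cd}$ and $|(QF)_l|\le Cr_1^{l+3d}$. Hence $|Q(\lambda)F(\lambda)-P(\lambda)|\le e^{Cd}(\beta+e^{-C_1d})$ for $|\lambda|\ge er_1$. Consider
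\[
\Theta(p):=Q(-\Lambda(p))\,w_2(p)-P(-\Lambda(p))\,w_1(p).
\]
It is bounded by $e^{Cd}(\beta+e^{-C_1d})$ on a fixed disc far from the origin, and by $e^{Cd}$ on each compact subset of $\mathcal V$. By the three circles theorem, on each compact subset of $\mathcal V$,
\begin{equation}\label{Theta}
|\Theta|\le e^{Cd}(\beta+e^{-C_1d})^\theta,
\end{equation}
where $C$ and $\theta\in(0,1)$ depend on the subset.

As $\lambda\to-\infty$, the equation $\Lambda(p)=-\lambda$ has, besides $p_0(\lambda)$, a simple root $p_1(\lambda)$ tending to a finite pole. We have
\[
w_j(p_1(\lambda))=f(t_j,\lambda)+o(1)=e^{-t_j\lambda}(1+o(1)).
\]
So $w_2/w_1$ behaves like $e^{(t_1-t_2)\lambda}$ at $p_1(\lambda)$. At $p_0(\lambda)$ it equals $F(\lambda)$, which is holomorphic at infinity. Since $t_1\ne t_2$, the matrix $(w_j(p_i(\lambda)))_{i=0,1;\,j=1,2}$ is invertible for some $\lambda<0$. It remains invertible on a small closed disc around this point, on which both roots are holomorphic.

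Cramer's rule and \eqref{Theta} bound $|Q(\lambda)|$ on that disc by $e^{Cd}(\beta+e^{-C_1d})^\theta$. By Cauchy's inequalities, $1=|Q|\le e^{Cd}(\beta+e^{-C_1d})^\theta$. Taking $C_1$ large proves the proposition.
\end{proof}

\section{Proof of main results}\label{S4}

\begin{proof}[Proof of Theorem \ref{T1}]
The proof has three steps.

\step{Step 1. We sum over the frequencies.}

Suppose that $d$, $L$ and $t_2$ satisfy the hypotheses of Proposition \ref{P-mode}, and that, for a fixed $c>0$,
\begin{equation}\label{BU}
|f(t_1,\lambda_k)|+|f(t_2,\lambda_k)|\ge c\,d^{-1}\lambda_k^{-2}\quad\text{for all }k.
\end{equation}
Choose $c_0\in(0,1/2)$ with $Cc_0^2\le e^{-1}$, where $C$ is the constant in \eqref{mode}. For large $d$,
\[
|\langle y_0,e_k\rangle|\le d^{CLd}\OO(y_0)+e^{-d}\|y_0\|_{L^2(\Omega)}\quad\text{when }\lambda_k\le c_0^2d^2.
\]
By Weyl's law, there are $O(d^n)$ such indices. The other frequencies contribute at most $(c_0d)^{-1}\|y_0\|_{L^2(\Omega)}$ to the $\HH^{-1}$-norm. Therefore, for large $d$,
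\begin{equation}\label{sum}
\CC(\eps;t_1,t_2)\le d^{CLd}\quad\text{whenever }\eps\ge\frac2{c_0d}.
\end{equation}

\step{Step 2. We prove $(i)$ and $(ii)$.}

By \eqref{lead}, the set $I:=\{k:f(t_1,\lambda_k)=0\}$ is finite, and $|f(t_1,\lambda_k)|\ge c\lambda_k^{-2}$ for $k\notin I$. For $k\in I$, the function $f(\cdot,\lambda_k)$ is analytic on $[0,T]$ and equals $1$ at $0$. So $|f(t_2,\lambda_k)|\ge e^{-L}$ for all $k\in I$, unless $t_2$ lies in a set of measure at most $Ce^{-cL}$. We add to this set the set $\mathcal B(d,L)$ of Proposition \ref{P-most}.

For large $d$ and $1\le L\le\log d$, both \eqref{dio} and \eqref{BU} then hold for all $t_2\in[S,T]$ outside a set of measure at most $Ce^{-cL}$. Taking $d=\lceil2/(c_0\eps)\rceil$ in \eqref{sum} proves $(i)$.

Next take $d=2^j$ and $L=(2/c)\log j$. The measures of the exceptional sets are summable in $j$. By the Borel--Cantelli lemma, almost every $t_2\in[S,T]$ satisfies \eqref{sum} for all large $j$. Given $\eps$, we use the least $j$ with $2^j\ge2/(c_0\eps)$. Since $S$ and $T$ are arbitrary, $(ii)$ follows.

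\step{Step 3. We prove $(iii)$.}

Let $\chi=\chi_N$ be as in \eqref{cut}, with $B\Subset\Omega\setminus\overline\omega$, and put $n_j:=\|\chi\|_{\HH^j}$. Then $c\le n_0\le C$ and $n_{4N}\le(CN)^{4N}$. Since $\chi$ has compact support, Taylor's formula in $x_1$ and Plancherel's theorem give
\[
n_0\le\frac{C^j}{j!}\|\partial_{x_1}^j\chi\|_{L^2(\Omega)}\le\frac{C^j}{j!}\,n_j.
\]
So $n_j\ge(cj)^j$ for $j\geq1$. As $j\mapsto\log n_j$ is convex,
\[
\frac{n_{2N}}{n_{2N-1}}\le\Big(\frac{n_{4N}}{n_{2N-1}}\Big)^{1/(2N+1)}\le C_3N.
\]
Let $y_0:=(-A)^N\chi/n_{2N}$. Then $\|y_0\|_{L^2(\Omega)}=1$ and $\|y_0\|_{\HH^{-1}}\ge(C_3N)^{-1}$. Since $\lambda^Nh^{[N]}(t,\lambda)$ is a polynomial in $\lambda$, the function $h^{[N]}(t,-A)y_0$ is supported in $B$. By Lemma \ref{L-exp}$(i)$,
\[
\|y(t;y_0)\|_{L^2(\omega)}\le(CN)^N\frac{n_0}{n_{2N}}\le\Big(\frac CN\Big)^N,\qquad t\in[S,T].
\]
The choice $N=\lfloor1/(2C_3\eps)\rfloor$ gives $(iii)$.
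\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The proof has two steps.

\step{Step 1. We prove \eqref{sharp}.}

In case $(a)$, Proposition \ref{P-exp} gives \eqref{dio} with $L=1$ for all large $d$. In case $(b)$, Proposition \ref{P-most}$(ii)$ and the Borel--Cantelli lemma show that almost every $t_2$ satisfies \eqref{dio}, with a fixed $L$, for all large $d$. In this case we also exclude the countably many zeros of the functions $f(\cdot,\lambda_k)$.

In both cases, $f(t_1,\lambda_k)$ and $f(t_2,\lambda_k)$ never vanish together. In case $(a)$, this is backward uniqueness applied to $y_0=e_k$. By \eqref{lead},
\begin{equation}\label{BU2}
|f(t_1,\lambda_k)|+|f(t_2,\lambda_k)|\ge c\lambda_k^{-2}\quad\text{for all }k.
\end{equation}
Hence \eqref{sum} holds for all large $d$ with a fixed $L$, which gives \eqref{sharp}.

\step{Step 2. We prove \eqref{holder}.}

Let $\|y_0\|_{\HH^{-4}}=1$. We use \eqref{mode} and \eqref{BU2} when $\lambda_k\le d^{3/2}$, and the decay of $\lambda_k^2e^{-s\lambda_k}$ when $\lambda_k>d^{3/2}$. This gives $C_4$ and $d_1$ such that
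\[
\|e^{sA}y_0\|_{L^2(\Omega)}\le d^{C_4d}\OO(y_0)+d^{-d/2}\quad\text{for all }d\ge d_1.
\]
In particular, $\OO(y_0)>0$. If $\OO(y_0)>d_1^{-(C_4+1)d_1}$, then \eqref{holder} holds because $e^{sA}$ is bounded from $\HH^{-4}$ to $L^2(\Omega)$. Otherwise, let $d$ be the largest integer with $\OO(y_0)\le d^{-(C_4+1)d}$. Then $\OO(y_0)\ge d^{-2(C_4+1)d}$, and so
\[
\|e^{sA}y_0\|_{L^2(\Omega)}\le2d^{-d/2}\le2\,\OO(y_0)^{1/(4C_4+4)}.\qedhere
\]
\end{proof}

\section{Further studies on periodic sampling}\label{S5}

The next theorem shows that the exceptional instants in Theorem \ref{T1} and Theorem \ref{T2}$(b)$ really occur. It also shows that Theorem \ref{T2}$(a)$ does not extend to all entire kernels of exponential type.

\begin{theorem}\label{T3}
Let $\tau>0$. There is an entire kernel $M$ of exponential type, real on $\mathbb R$, with the following properties.
\begin{itemize}
\item[(i)] $M(\tau)\ne0$, and \eqref{eq} has backward uniqueness at $\{\tau\}$.
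\item[(ii)] If $\Omega\setminus\overline\omega\ne\emptyset$ and $m\in\mathbb N^+$, then there is $c>0$ such that, for all small $\eps>0$,
\[
\CC(\eps;\tau,2\tau,\dots,m\tau)\ge e^{c/\eps^2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For this kernel and $t_1=\tau$, Theorem \ref{T2}$(b)$ gives the cost \eqref{sharp} for almost every $t_2$. Thus an arbitrarily small shift of the instant $t_2=2\tau$ lowers the logarithm of the cost from at least $c\eps^{-2}$ to $C\eps^{-1}\log\eps^{-1}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
The proof has two steps.

\step{Step 1. We construct the kernel and prove $(i)$.}

The function $\Psi(q):=q+\tau^{-1}\log(1+1/q)$ is invertible near infinity. Its inverse is a convergent series $\Lambda(p)=p+\sum_{i\ge0}m_ip^{-i-1}$ with real coefficients. Define $M(t):=\sum_{i\ge0}m_it^i/i!$. Then $M$ is entire of exponential type, and $\Lambda(p)=p+\widehat M(p)$. The substitution $p=\Psi(q)$ in \eqref{contour} gives, for $j\in\mathbb N^+$,
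\begin{equation}\label{res}
f(j\tau,\lambda)=\frac1{2\pi\ii}\oint\frac{e^{j\tau q}}{q+\lambda}\Big(1+\frac1q\Big)^{j-1}\Big(1+\frac1q-\frac1{\tau q^2}\Big)dq.
\end{equation}
In particular,
\[
f(\tau,\lambda)=e^{-\tau\lambda}+\frac1\tau\int_0^\tau se^{-\lambda s}ds>0\quad\text{for }\lambda>0.
\]
This proves backward uniqueness at $\{\tau\}$. By \eqref{lead}, it also gives $M(\tau)=-1/\tau$.

\step{Step 2. We prove $(ii)$.}

Put $r:=m+1$. Computing the residues in \eqref{res} at $q=0$ and $q=-\lambda$, we find polynomials $P_j$ such that
\[
|f(j\tau,\lambda)-\lambda^{-r}P_j(\lambda)|\le Ce^{-\tau\lambda},\qquad\lambda\ge\lambda_1,\quad1\le j\le m.
\]
Fix a ball $B\Subset\Omega\setminus\overline\omega$, and let $\mu$ be large. The number $J$ of eigenvalues not exceeding $\mu^2$ is $O(\mu^n)$. So $B$ contains $J+1$ disjoint balls of radius $c/\mu$. Place a rescaled copy of one fixed bump function in each of them. Some nonzero linear combination $\chi$ of these copies is orthogonal to every $e_k$ with $\lambda_k\le\mu^2$.

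Let $y_0:=(-A)^r\chi$. Since the supports are disjoint, $\|y_0\|_{L^2(\Omega)}\le C\mu^{2r}\|\chi\|_{L^2(\Omega)}$. By the orthogonality, $\|y_0\|_{\HH^{-1}}\ge\mu^{2r-1}\|\chi\|_{L^2(\Omega)}$. Moreover, $P_j(-A)\chi$ vanishes on $\omega$. Hence
\[
\|y_0\|_{\HH^{-1}}\ge\frac{c_1}\mu\|y_0\|_{L^2(\Omega)},\qquad\sum_{j=1}^m\|y(j\tau;y_0)\|_{L^2(\omega)}\le Ce^{-\tau\mu^2}\|y_0\|_{L^2(\Omega)}.
\]
Inserting this datum in \eqref{cost}, with $\mu=c_1/(2\eps)$, proves $(ii)$.
\end{proof}

\end{document}
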